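# Optimal rates for multi-reference alignment with missing frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the phase shift model of multi-reference alignment, a signal of bandwidth $s$ can be estimated at the rate $\sigma^3/\sqrt n$ if all of its $s$ Fourier coefficients are bounded away from zero. If only two of them are, the rate can be as slow as $\sigma^{2s-1}/\sqrt n$. We determine every intermediate case. With $m$ visible frequencies the minimax rate is $\sigma^{K}/\sqrt n$, where
$$K=3+\left\lfloor \frac{2(s-m)}{\lfloor 2m/3\rfloor}\right\rfloor .$$
In particular, three moments suffice for every pattern of $m$ frequencies exactly when $4m\ge 3s+2$. The proof rests on a Kneser inequality for sets of frequencies that carry phases. The same inequality gives the exact exponent in the discrete model and proves a conjecture of Blum-Smith, Garcia, Hidalgo and Rodriguez on invariants of $\mathbb Z/p$.

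## 1. Introduction

When a signal is observed through unknown shifts and heavy noise, the cost of estimating it depends on how many moments are needed to identify it. Each additional moment multiplies the sample size by the noise variance. The number of moments depends in turn on which frequencies the signal contains, and missing frequencies can make the problem harder.

Bandeira, Rigollet and Weed [BRW17] found the worst case by constructing a signal with just two frequencies. They contrasted it with signals of full Fourier support, which are far easier to estimate. This paper asks what lies between the two: *how many frequencies must be present to guarantee a given rate?*

### 1.1 The phase shift model

Let $L$ be odd, and let $\hat\theta_j$, $|j|\le\lfloor L/2\rfloor$, be the unitary discrete Fourier transform of $\theta\in\mathbb R^L$. For $z$ in the unit circle $\mathbb T$, define $G_z$ by $(\widehat{G_z\theta})_j=z^j\hat\theta_j$. In the model of [BRW17] one observes
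$$Y_i=G_{z_i}\theta+\sigma\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here the $z_i$ are uniform on $\mathbb T$, the $\xi_i$ are standard Gaussian, all are independent, and $\sigma$ is known. The loss is $\rho(\phi,\theta)=\min_z\|\phi-G_z\theta\|$.

### 1.2 Prior work: the two extremes

For signals of bandwidth $s\ge2$ whose nonzero coefficients are bounded below, [BRW17] obtains the rate $\sigma^{2s-1}/\sqrt n$. The lower bound uses the support $\{s-1,s\}$. For full support the rate is $\sigma^3/\sqrt n$ [PWB+19], and its dependence on the dimension is studied in [DFZ22]. The link between rates and moments holds for general groups [APS18, BBK+23].

For abelian groups, identification from moments is a question about generating a lattice by short vectors [Dom17, BGHR23]. The closest work to ours is [BGHR23], which treats representations of $\mathbb Z/p$ with $m$ distinct nontrivial characters. It shows that degree $(p+3)/2$ suffices to generate the field of invariants when $m\ge3$, and conjectures the sharp bound $\lceil p/\lceil m/2\rceil\rceil$. Further bounds appear in [BD25], and many cases of the conjecture are proved in [BCG+]. To our knowledge, the question for the phase shift model has not been considered.

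### 1.3 The sumset approach

To each integer $x$ we attach the phases obtained by writing $x$ as a sum of $r$ available frequencies. We count these phases as zero, one, or at least two. As long as the moments fail to identify the signal, the total count grows by $\lfloor 2m/3\rfloor$ with each increment of $r$, and it has limited room to grow.

To prove this growth we reduce modulo the largest frequency, apply a Kneser inequality, and recover the loss in the periodic case by returning to the integers. For ordinary sumsets this scheme is due to Lev and Smeliansky [LS95]; see also [Lev96]. It extends to phases because our truncated count is the dimension of a vector space, to which the theorem of Hou, Leung and Xiang [HLX02] applies.

### 1.4 Organization of the paper

Section 2 states the results and Section 3 contains the combinatorial argument. Sections 4 and 5 prove the statistical upper and lower bounds. Appendix A proves the Kneser inequality. Appendix B treats the discrete model and the conjecture of [BGHR23].

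### 1.5 Notation

We write $[s]=\{1,\dots,s\}$ and $\operatorname{psupp}(\hat\theta)=\{j\ge1:\hat\theta_j\ne0\}$. The $k$th moment of $\theta$ is $\mathbb E[(G_z\theta)^{\otimes k}]$. For $A\subset\mathbb Z$, the set $rA$ consists of all sums of $r$ elements of $A$.

## 2. Main results

Fix $2\le m\le s\le\lfloor L/2\rfloor$ and $0<c_0\le(2s)^{-1/2}$. The *visible* frequencies of $\theta$ are
$$S(\theta)=\{j\in[s]:|\hat\theta_j|\ge c_0\}.$$
Let $\mathcal T_{s,m}$ be the set of signals satisfying the following two conditions.

**Assumption 1.** $\|\theta\|\le1$ and $\operatorname{psupp}(\hat\theta)\subset[s]$.

**Assumption 2.** $|S(\theta)|\ge m$, and $\gcd S(\theta)$ divides every element of $\operatorname{psupp}(\hat\theta)$.

The remaining coefficients may be zero or arbitrarily small. The divisibility condition says that the visible part has the same period as the whole signal. It is automatic if the remaining coefficients vanish, as in [BRW17], or if $m>s/2$.

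Throughout, we set
$$f=\lfloor 2m/3\rfloor,\qquad K=K(s,m)=3+\lfloor 2(s-m)/f\rfloor .$$
The function $K$ is nondecreasing in $s$ and nonincreasing in $m$.

**Theorem 1.** *There is $c=c(s)>0$ such that, for all $\sigma\ge1$ and $n\ge1$,*
$$\inf_{T_n}\sup_{\theta\in\mathcal T_{s,m}}\mathbb E_\theta[\rho(T_n,\theta)]\ge c\Big(\frac{\sigma^{K}}{\sqrt n}\wedge1\Big),$$
*where the infimum is over all estimators.*

**Theorem 2.** *There are an estimator $\tilde\theta_n$, not depending on $m$, and a constant $C=C(s,c_0)$ such that, for all $\sigma\ge1$ and $n\ge1$,*
$$\sup_{\theta\in\mathcal T_{s,m}}\mathbb E_\theta[\rho(\tilde\theta_n,\theta)]\le C\Big(\frac{\sigma^{K}}{\sqrt n}\wedge1\Big).$$

Both bounds come from an extremal result. Let $\kappa(S)$ be the least $k\ge2$ such that the first $k$ moments determine, up to a shift, every signal with $\operatorname{psupp}(\hat\theta)=S$.

**Theorem 3.** *The maximum of $\kappa(S)$ over all $S\subset[s]$ with $|S|=m$ is $K(s,m)$. It is attained by the set consisting of the $\lfloor m/3\rfloor$ lowest and the $\lceil 2m/3\rceil$ highest frequencies.*

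For example, at bandwidth $s=100$:

| $m$ | 2 | 3 | 5 | 10 | 25 | 50 | 75 | 76 |
|---|---|---|---|---|---|---|---|---|
| $K$ | 199 | 100 | 66 | 33 | 12 | 6 | 4 | 3 |

We add three comments. First, $K(s,2)=2s-1$ and $K(s,s)=3$ are the known exponents. A third frequency already lowers the exponent to $K(s,3)=s$. In general $K\le3(s-1)/(m-1)$, so the exponent stays bounded when a fixed fraction of the frequencies is visible, wherever they lie.

Second, $K=3$ if and only if $4m\ge3s+2$. The mean, power spectrum and bispectrum therefore tolerate the adversarial removal of just under a quarter of the frequencies, and no more.

Third, the bounds are sharp in $\sigma$ and $n$, with no second-order term. We do not optimize the dependence of $c$ and $C$ on $s$, nor the running time of the estimator.

## 3. Identification from moments

Fix $S\subset[s]$ with $|S|=m\ge 2$, and put $A=S\cup(-S)\cup\{0\}$. A *phase function* is a map $u:A\to\mathbb T$ with $u(0)=1$ and $u(-a)=\overline{u(a)}$. It is a *shift* if $u(a)=z^a$ for some $z\in\mathbb T$. It is *$k$-consistent* if
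$$u(a_1)\cdots u(a_k)=1\quad\text{whenever } a_1,\dots,a_k\in A \text{ and } a_1+\dots+a_k=0.$$

In the Fourier basis, the $r$th moment has entries $\hat\theta_{j_1}\cdots\hat\theta_{j_r}\mathbf 1\{j_1+\dots+j_r=0\}$. Suppose that $\theta$ has positive support $S$ and that $\phi$ has the same first two moments. Then $\hat\phi=u\hat\theta$ for a phase function $u$, and the first $k$ moments agree exactly when $u$ is $k$-consistent. Thus $\kappa(S)$ is the least $k\ge2$ for which every $k$-consistent phase function is a shift.

Dividing $S$ by its greatest common divisor does not change $\kappa(S)$. In the rest of this section we assume $\gcd S=1$ and write $q=\max S\le s$.

### 3.1 Sets with phases

A *flat* is a subset of $\mathbb T$ that is empty, a single point, or all of $\mathbb T$. Its *rank* is $0$, $1$ or $2$, respectively. The operation $\perp$ exchanges $\emptyset$ with $\mathbb T$ and fixes each point. It reverses inclusions and commutes with rotations and conjugation.

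Write the group $\Gamma_q=\mathbb Z/q\times\mathbb T$ multiplicatively, so that $(x,w)(x',w')=(x+x',ww')$. For $Z\subset\Gamma_q$ with fibers $Z_x\subset\mathbb T$, define
$$\operatorname{rk}Z=\sum_{x\in\mathbb Z/q}\min(2,|Z_x|).$$
The *saturation* $\langle Z\rangle$ replaces each fiber having two or more points by $\mathbb T$. It has the same rank as $Z$, and $\langle\langle Z\rangle Z'\rangle=\langle ZZ'\rangle$. For saturated sets, a fiberwise check gives
$$\operatorname{rk}(Z\cup Z')+\operatorname{rk}(Z\cap Z')=\operatorname{rk}Z+\operatorname{rk}Z'. \tag{3.1}$$
Adding $t$ new points, in distinct fibers, to a saturated set raises its rank by $t$.

A *graph* is a set with at most one point in each fiber. A subgroup that is a graph is called *horizontal*.

**Lemma 4.** *Let $Z,Z'\subset\Gamma_q$ be nonempty, and suppose that some fiber of $T=\langle ZZ'\rangle$ is a single point. Then the stabilizer $H=\{g:gT=T\}$ is horizontal, and*
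$$\operatorname{rk}T\ge\operatorname{rk}(ZH)+\operatorname{rk}(Z'H)-|H|.$$

The proof is in Appendix A.

### 3.2 The growth inequality

Fix a phase function $u$ with $u(q)=1$. A *labelling* is a family $W=(W_x)_{|x|<q}$ of flats, indexed by integers, with $W_0=\{1\}$ and $W_{-x}=\overline{W_x}$. Its size is
$$|W|=\sum_{x=0}^{q-1}\operatorname{rk}W_x .$$
Write $W\to W'$ if $u(a)W_x\subset W'_{x+a}$ whenever $a\in A$ and $|x|,|x+a|<q$.

Call such a pair *exceptional* if $u$ is a shift $a\mapsto z^a$ and one of the following holds:

- $z^x\in W'_x$ for all $0\le x<q$;
- $W_x\subset\{z^x\}$ for all $0\le x<q$.

**Proposition 5.** *If $W\to W'$ is not exceptional, then $|W'|\ge|W|+f$.*

*Proof.* Put $\delta=|W'|-|W|$. Define the saturated sets
$$W^+=\{(x\bmod q,w):0\le x<q,\ w\in W_x\},\qquad W^-=(W^+)^{-1}.$$
The set $W^-$ records the labels on $-q<x\le0$. Let $M=W^+\cap W^-$ and $\nu=|W|-\operatorname{rk}M$, and define $M'$ and $\nu'$ from $W'$ in the same way. The set $M$ is symmetric and contains the identity.

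By (3.1), $\operatorname{rk}(W^+\cup W^-)=|W|+\nu$. Taking $a=0,\pm q$ in the definition of $W\to W'$ shows that $W^+\cup W^-\subset M'$. Hence
$$\delta\ge\nu+\nu'. \tag{3.2}$$

Because $A$ is symmetric and $\perp$ reverses inclusions, we also have $W'^\perp\to W^\perp$. This pair is again not exceptional. Since $|W^\perp|=2q-|W|$, it has the same $\delta$. The set $(W^\perp)^+\cap(W^\perp)^-=\langle W^+\cup W^-\rangle^\perp$ has rank $|W^\perp|-\nu$, and likewise for $W'$, so the roles of $\nu$ and $\nu'$ are exchanged. We may therefore assume that $\nu\le\nu'$.

Let
$$X=\{(a\bmod q,u(a)):a\in A,\ 0\le a<q\},\qquad T=\langle MX\rangle .$$
The set $X$ is a graph with $m$ points. We claim that
$$T\subset W'^+. \tag{3.3}$$
Take $(x,w)\in M$ and $a\in A$ with $0\le x,a<q$. If $x+a<q$, then $wu(a)\in W'_{x+a}$ because $w\in W_x$. Otherwise $x>0$, and $wu(a)\in W'_{x-q+a}$ because $w\in W_{x-q}$. This proves (3.3).

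In particular, the fiber of $T$ over $0$ is $\{1\}$, so Lemma 4 applies. Let $H$ be the stabilizer of $T$ and put $h=|H|$.

**Case a: $T=T^{-1}$.** Put $P=X\cup X^{-1}$. Then $T=\langle MP\rangle$ and $PH\subset T\subset M'$. The rank of $PH$ is a multiple of $h$, and its fibers over the projection of $H$ are single points.

Suppose that $\operatorname{rk}(PH)\le2h$. Then $PH$ is a symmetric graph made of $H$ and at most one other coset, so it is a horizontal subgroup. Since $\gcd S=1$, it equals $\{(x,z^x):x\in\mathbb Z/q\}$ for some $z$ with $z^q=1$. It contains $X$ and lies in $W'^+$, so the pair is exceptional, contrary to hypothesis.

Thus $\operatorname{rk}(PH)\ge3h$, and Lemma 4 gives
$$\delta\ge\delta+\nu-\nu'=\operatorname{rk}M'-\operatorname{rk}M\ge\operatorname{rk}(PH)-h\ge\tfrac23\operatorname{rk}(PH)\ge\tfrac23m .$$

**Case b: $T\ne T^{-1}$.** Set
$$\eta=\operatorname{rk}(MH)-\operatorname{rk}M,\qquad \eta'=\operatorname{rk}(XH)-m,\qquad t=h-1-\eta-\eta'.$$
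Lemma 4 reads $\operatorname{rk}T\ge\operatorname{rk}M+m-1-t$. We recover the loss $t$ by showing that
$$|W'|\ge\operatorname{rk}T+t. \tag{3.4}$$

By (3.3) we may assume $t>0$. The set $T^{-1}=\langle MX^{-1}\rangle$ is not contained in $T$, so there are $y\in M$ and $g\in X$ with $yg^{-1}\notin T$. The whole coset $yg^{-1}H$ is then disjoint from $T$.

Represent residues by integers in $[0,q)$. Each coset of $H$ lies over a progression of $h$ integers with difference $q/h$. At most $\eta$ points of $yH$ are outside $M$. Hence $M\cap yH$ contains a point $(x,w)$ with
$$x\ge q-(\eta+1)q/h .$$
Of the $h$ points of $gH$, at most $\eta+1$ lie over integers larger than $x$, and at most $\eta'$ are outside $X$. At least $t$ points $(a,u(a))\in X\cap gH$ therefore have $a\le x$.

For each of them, $0\le x-a<q$ and $wu(-a)\in W'_{x-a}$. This gives $t$ points of $W'^+\cap yg^{-1}H$. They lie in distinct fibers and outside $T$, which proves (3.4).

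It follows that $\delta+\nu=|W'|-\operatorname{rk}M\ge m-1$. By (3.2) and $\nu\le\nu'$, we have $\nu\le\delta/2$. Hence $\delta\ge\lceil2(m-1)/3\rceil=f$. ∎

### 3.3 The upper bound in Theorem 3

Let $u$ be a $k$-consistent phase function that is not a shift, where $k\ge2$. After multiplying by a shift, we may assume $u(q)=1$.

For $1\le r\le k-1$, let $W^r_x$ be the smallest flat containing every product $u(a_1)\cdots u(a_r)$ with $a_i\in A$ and $a_1+\dots+a_r=x$. Consistency gives $W^r_a=\{u(a)\}$ for $a\in A$ with $|a|<q$. So these families are labellings, and
$$|W^1|=m,\qquad |W^{k-1}|\le2q-m .$$
Moreover $W^r\to W^{r+1}$, and none of these pairs is exceptional. Proposition 5 yields
$$(k-2)f\le2(q-m)\le 2(s-m),$$
that is, $k\le K-1$. Hence $\kappa(S)\le K$. ∎

### 3.4 Reaching the other frequencies

The next result will let us estimate the coefficients that are not visible.

**Proposition 6.** *If $\gcd S=1$, then $[s]\subset(K-1)A$.*

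*Proof.* Suppose that $j\in[s]$ is not in $(k-1)A$, where $k\ge3$. We show that $(k-2)f\le2(s-m)$, which excludes $k=K$.

Take $u\equiv1$. For $1\le r\le k-1$, give $x$ the label $1$ if $x\in rA$, and the label $-1$ if $x\in\pm j+(r-1)A$. Let $W^r_x$ be the smallest flat containing the labels of $x$, so that its rank is the number of labels. No element of $A$ receives the label $-1$. Thus the $W^r$ are labellings, and $W^r\to W^{r+1}$. Such a pair is not exceptional if some $x\in[0,q)$ has $W_x^r=W^{r+1}_x=\{-1\}$.

If $j<q$, then $x=j$ has this property for every $r\le k-2$. As in Section 3.3, we get $(k-2)f\le2(q-m)$. In particular, $[0,q]\subset(K(q,m)-1)A$.

Next let $q<j<2q$. If $k=3$, then $S$ and $j-S$ are disjoint subsets of $[j]$, so $f\le m\le j-m$. If $k\ge4$, put $D=(j-S)\cap[0,q)$. This set contains $j-q$ and has at least $m-(j-q)$ elements. Also $W^r_x=\{-1\}$ for $x\in D$ and $2\le r\le k-2$. Therefore
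$$m+|D|+(k-4)f\le|W^{k-2}|\le2q-m-|D|.$$
This gives $(k-4)f\le2j-4m$, and so $(k-2)f\le2(j-m)$.

Finally, let $l=\lfloor j/q\rfloor\ge2$. By the first case, $j$ is a sum of $K(q,m)-1+l$ elements of $A$. Since $2q/f\ge3$, we have $K\ge K(q,m)+3(l-1)\ge K(q,m)+l$. Hence $k<K$, which is the required inequality. ∎

## 4. Minimax upper bounds

### 4.1 Moment estimation

A *relation* is a tuple $\mathbf a=(a_1,\dots,a_r)$ of nonzero integers in $[-s,s]$ that sums to zero and contains no two opposite entries. Define
$$p_j=\frac1n\sum_{i=1}^n|(\hat Y_i)_j|^2-\sigma^2,\qquad B_{\mathbf a}=\frac1n\sum_{i=1}^n\prod_{l=1}^r(\hat Y_i)_{a_l},\qquad b_0=\frac1n\sum_{i=1}^n(\hat Y_i)_0 .$$

We can write $(\hat Y_i)_j=z_i^j(\hat\theta_j+\sigma\zeta_{ij})$, where the $\zeta_{ij}$ with $j\ge1$ are independent standard circular Gaussians. The shifts cancel in each statistic, and $\mathbb E(\mu+\sigma\zeta)^t=\mu^t$ for every integer $t\ge0$. So the three statistics are unbiased for $|\hat\theta_j|^2$, $\prod_l\hat\theta_{a_l}$ and $\hat\theta_0$. A statistic of degree $r$ has variance at most $C_r\sigma^{2r}/n$.

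Let $\varepsilon$ be the largest error among $b_0,p_1,\dots,p_s$ and the $B_{\mathbf a}$ of length at most $K$. Then
$$\mathbb E\varepsilon\le C\sigma^K/\sqrt n. \tag{4.1}$$

### 4.2 Moment inversion

For nonempty $S\subset[s]$, let $R(S)$ be the set of relations with entries in $\pm S$ and length at most $\kappa(S)$.

**Lemma 7.** *Every phase function $u$ for $S$ satisfies*
$$\min_{z\in\mathbb T}\max_{j\in S}|u(j)-z^j|\le C(s)\max_{\mathbf a\in R(S)}\Big|\prod_lu(a_l)-1\Big|.$$

*Proof.* The map $u\mapsto(\prod_lu(a_l))_{\mathbf a\in R(S)}$ is a homomorphism of tori whose kernel is the group of shifts. It induces an injective homomorphism on the compact quotient. This is a smooth embedding, hence bi-Lipschitz. There are finitely many sets $S$. ∎

The estimator is built in four steps.

1. Set $\tilde S=\{j\in[s]:p_j\ge c_0^2/2\}$. If $\tilde S$ is empty, output $0$.
2. Choose a phase function $v$ for $\tilde S$ that minimizes $\max_{\mathbf a\in R(\tilde S)}|B_{\mathbf a}-\prod_lp_{a_l}^{1/2}v(a_l)|$. Put $b_j=p_j^{1/2}v(j)$ for $j\in\pm\tilde S$.
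3. For each $j\in[s]\setminus\tilde S$ divisible by $\gcd\tilde S$, take a shortest representation $j=a_1+\dots+a_r$ with $a_l\in\pm\tilde S$. Put $b_j=B_{(j,-a_1,\dots,-a_r)}/\prod_lb_{-a_l}$. For all other positive $j\notin\tilde S$, put $b_j=0$.
4. Form the real vector with Fourier coefficients $b_j$, $j\ge0$, and project it onto the unit ball to obtain $\tilde\theta_n$.

### 4.3 Proof of Theorem 2

The loss is at most $2$, and the projection in step 4 does not increase it. By (4.1), it suffices to show that $\rho(\tilde\theta_n,\theta)\le C\varepsilon$ whenever $\varepsilon\le c_0^2/4$.

In that case $S(\theta)\subset\tilde S$, and $|\hat\theta_j|\ge c_0/2$ on $\tilde S$. Section 3.3 gives $\kappa(\tilde S)\le K$. The true phases $v^*(j)=\hat\theta_j/|\hat\theta_j|$ therefore make the criterion in step 2 at most $C\varepsilon$, and so does the minimizer $v$. Applying Lemma 7 to $v/v^*$, we find $z\in\mathbb T$ such that
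$$|b_j-z^j\hat\theta_j|\le C\varepsilon \tag{4.2}$$
for all $j\in\pm\tilde S$.

By Proposition 6, applied to $\tilde S/\gcd\tilde S$, the relations used in step 3 have length at most $K$. Their denominators are bounded below and lie within $C\varepsilon$ of $z^{-j}\prod_l\hat\theta_{-a_l}$. Hence (4.2) holds for these $j$ too. For the remaining $j\ge1$, Assumptions 1 and 2 give $\hat\theta_j=0=b_j$. Since (4.2) also holds at $j=0$, Parseval's identity finishes the proof. ∎

## 5. Minimax lower bounds

### 5.1 Moment matching

Let $\ell=\lfloor m/3\rfloor$ and $b=m-1-\ell\ge1$. Checking the three residues of $m$ modulo $3$ shows that
$$f=\max(b,2\ell)\le2\ell+1.$$
The support in Theorem 3 is $S^*=[\ell]\cup U$, where $U=\{s-b,\dots,s\}$. Let $u_\gamma$ be the phase function equal to $1$ on $[\ell]$ and to $e^{\mathrm i\gamma}$ on $U$.

**Proposition 8.** *For every real $\gamma$, the function $u_\gamma$ is $(K-1)$-consistent, and*
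$$\min_z\max_{j\in S^*}|u_\gamma(j)-z^j|\ge\frac{|e^{\mathrm i\gamma}-1|}{2s-1}.$$

*Proof.* Consider a zero-sum $k$-tuple whose product of phases is not $1$. After negating it if necessary, it has $i+t$ entries in $U$, $i$ entries in $-U$ and $r$ entries in $[-\ell,\ell]$, with $t\ge1$. Its sum is at least $(i+t)(s-b)-is-r\ell$. Hence
$$s-b\le t(s-b)\le ib+r\ell\le(2i+r)f/2\le(k-1)f/2 .$$
It follows that $2(s-m)=2(s-b)-(2\ell+2)<(k-2)f$, so $k\ge K$.

For the second claim, put $w_j=e^{\mathrm i\gamma}z^{-j}$. Then $w_{s-1}^{s}w_s^{-(s-1)}=e^{\mathrm i\gamma}$, so
$$|e^{\mathrm i\gamma}-1|\le s|w_{s-1}-1|+(s-1)|w_s-1|.\qquad∎$$

Proposition 8 gives $\kappa(S^*)\ge K$, which completes the proof of Theorem 3.

### 5.2 Proof of Theorem 1

We use the following case of [BRW17, Theorem 9], which holds for any compact group of orthogonal transformations. Let $\mathrm P_\theta$ be the law of one observation. Suppose that $\|\theta\|=\|\phi\|=1\le\sigma$, that $\rho(\theta,\phi)\le1/3$, that both first moments vanish, and that the moments of order less than $k$ agree. Then
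$$D(\mathrm P_\theta\,\|\,\mathrm P_\phi)\le\overline C\,\sigma^{-2k}\rho(\theta,\phi)^2, \tag{5.1}$$
where $D$ is the Kullback–Leibler divergence and $\overline C$ is universal.

Let $\hat\theta_j=(2m)^{-1/2}$ on $\pm S^*$ and $\hat\theta_j=0$ elsewhere. Put $\hat\phi=u_\gamma\hat\theta$, where $\gamma=c_1(\sigma^K/\sqrt n\wedge1)$ and $c_1\le1/3$. Both signals belong to $\mathcal T_{s,m}$.

By Proposition 8, their first $K-1$ moments agree and $c(s)\gamma\le\rho(\theta,\phi)\le\gamma$. For small $c_1$, (5.1) gives $nD(\mathrm P_\theta\|\mathrm P_\phi)\le1/2$. Le Cam's two-point method [Tsy09, Chapter 2] then bounds the minimax risk below by a constant multiple of $\rho(\theta,\phi)$. ∎

## Appendix A. A Kneser inequality for sets with phases

We use the theorem of Hou, Leung and Xiang [HLX02]. Let $E/F$ be a finite separable field extension, let $V,V'\subset E$ be nonzero $F$-subspaces, and let $VV'$ be the span of their products. Then
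$$\dim VV'\ge\dim V+\dim V'-\dim\{\lambda\in E:\lambda VV'\subset VV'\}. \tag{A.1}$$

*Proof of Lemma 4.* An element $(0,w)\in H$ preserves the one-point fiber of $T$, so $w=1$. Thus $H$ is horizontal.

Let $\tau$ be an indeterminate, and take $F=\mathbb R(\tau^q)$ and $E=\mathbb C(\tau)$. Then $E=\bigoplus_{x\in\mathbb Z/q}E_x$, where $E_x=\tau^x\mathbb C(\tau^q)$ has dimension $2$ over $F$. To $g=(x,w)\in\Gamma_q$ associate the line
$$V(g)=F\sqrt w\,\tau^x\subset E_x .$$
This line depends neither on the square root nor on the representative of $x$. Distinct points give distinct lines, and $V(g)V(g')=V(gg')$.

For $Q\subset\Gamma_q$, put $V(Q)=\sum_{g\in Q}V(g)$. Then $\dim V(Q)=\operatorname{rk}Q$, and $V(g)\subset V(Q)$ if and only if $g\in\langle Q\rangle$. Also $V(ZH)V(Z'H)=V(T)$. By (A.1), it remains to show that every $\lambda$ with $\lambda V(T)\subset V(T)$ belongs to $V(H)$.

The space $V(T)$ is graded, so each homogeneous component of $\lambda$ also preserves it. We may thus assume $0\ne\lambda\in E_x$. Multiplication by $\lambda$ is then a bijection of $V(T)$ that permutes its homogeneous components. One of these components is a line $V(g_1)$, and its image must be another line $V(g_2)$. Hence $F\lambda=V(g)$ with $g=g_2g_1^{-1}$. Now $V(gT)=V(T)$, so $g\in H$. ∎

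## Appendix B. Finite cyclic groups

### B.1 Comparison with the discrete model

In the discrete model, the $z_i$ in (1.1) are uniform $L$th roots of unity, and $\rho$ is minimized over these roots. The worst-case exponent found in [BRW17] is $L$. Once $m$ frequencies are required, the exponent depends on the divisors of $L$. For odd $h$, let $m_h$ be the positive multiple of $h$ nearest to $m$.

**Theorem B.1.** *Let $1\le m\le\lfloor L/2\rfloor$ and $0<c_0\le L^{-1/2}$. Consider signals with $\|\theta\|\le1$, $|\operatorname{psupp}(\hat\theta)|\ge m$, and $|\hat\theta_j|\ge c_0$ on $\operatorname{psupp}(\hat\theta)$. For $\sigma\ge1$, their minimax risk in the discrete model is $\sigma^{K'}/\sqrt n\wedge1$, up to constants depending on $L$ and $c_0$, where*
$$K'=\max_{h\mid L,\ h<L}\lceil L/m_h\rceil .$$
*For prime $L$, the exponent is $\lceil L/m\rceil$.*

*Proof.* Frequencies and relations are now read modulo $L$. Note that $m_h$ is the least positive multiple $wh$ with $(2w+1)h\ge2m+1$.

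Let $u$ be a $k$-consistent phase function that is not a shift, and let $P\subset\Gamma_L$ be its graph. The set $T=\langle P^k\rangle$ has fiber $\{1\}$ over $0$. Let $H$ be its stabilizer and put $h=|H|$. Then $\operatorname{rk}T\le2L-h$.

Since $L$ is odd and $P$ is symmetric, $\operatorname{rk}(PH)=(2w+1)h\ge2m+1$ for some integer $w$. If $w=0$, then $P\subset H$, and $u$ would extend to a character of $\mathbb Z/L$. So $w\ge1$ and $wh\ge m_h$.

Each set $\langle P^rH\rangle$ with $1\le r\le k$ has stabilizer exactly $H$. Applying Lemma 4 repeatedly gives
$$2kwh+h\le\operatorname{rk}T\le2L-h .$$
Thus $h<L$ and $k<L/m_h$, so $K'$ moments suffice. The estimator of Section 4, with all coefficients outside $\pm\tilde S\cup\{0\}$ set to zero, gives the upper bound.

Conversely, fix a proper divisor $h$ of $L$ and put $w=m_h/h$, so that $2w+1\le L/h$. Let $A$ consist of those $x\in\mathbb Z/L$ that are congruent modulo $L/h$ to an integer $\lambda(x)\in[-w,w]$. Then $|A|=(2w+1)h\ge2m+1$. The phase function $e^{\mathrm i\gamma\lambda}$ is $k$-consistent whenever $kw<L/h$. There are finitely many shifts, so its distance from them is of order $\gamma$ for small $\gamma$. The argument of Section 5.2 now applies. ∎

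### B.2 Fields of invariants of $\mathbb Z/p$

For a representation of a finite group, let $\beta_{\rm field}$ be the least $k$ such that the invariant polynomials of degree at most $k$ generate the field of rational invariants. The following statement is Conjecture 5.1 of [BGHR23].

**Theorem B.2.** *Let $p$ be prime. A representation of $\mathbb Z/p$ in characteristic different from $p$, with $m\ge1$ distinct nontrivial characters, satisfies*
$$\beta_{\rm field}\le\big\lceil p/\lceil m/2\rceil\big\rceil .$$

We need a version of Vosper's theorem in $\Gamma_p$. Its proof uses Hamidoune's isoperimetric method [Ham96], which was adapted to field extensions in [BSZ17].

Call a graph $X\subset\Gamma_p$ *twisted* if it lies in no coset of a horizontal subgroup. For saturated $Z$, put $\partial Z=\operatorname{rk}(XZ)-\operatorname{rk}Z$. Call $Z$ *critical* for $X$ if
$$\operatorname{rk}Z\ge2,\qquad\operatorname{rk}(XZ)\le2p-2,\qquad\partial Z\le|X|-1.$$

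**Lemma B.3.** *A twisted graph that has a critical set is a geometric progression.*

*Proof.* We use induction on $|X|$, the case $|X|=2$ being trivial. Put $\mu=|X|-1$, and let $\pi$ be the projection to $\mathbb Z/p$. We first show that
$$\partial Z\ge\mu\quad\text{whenever } Z\ne\emptyset\text{ and }\operatorname{rk}(XZ)<2p. \tag{B.1}$$
Suppose that $\langle XZ\rangle$ has a one-point fiber. A stabilizer of order $p$ would make it a horizontal coset, which is impossible because $X$ is twisted. So the stabilizer is trivial, and Lemma 4 gives (B.1). If there is no one-point fiber, the Cauchy–Davenport inequality for $\pi X+\pi Z$ gives the stronger bound $\partial Z\ge2\mu$.

Let $Z$ be a critical set of least rank $d$, and put $T=\langle XZ\rangle$. Then $\operatorname{rk}T=d+\mu$. Since $X^{-1}T^\perp\subset Z^\perp$, the set $(T^\perp)^{-1}$ is also critical. By minimality,
$$2d+\mu\le2p. \tag{B.2}$$

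Suppose that $gZ\ne Z$ and $\operatorname{rk}(Z\cap gZ)\ge2$. Then $\operatorname{rk}(Z\cup gZ)\le2d-2$, so (B.1) and (B.2) give $\partial\langle Z\cup gZ\rangle\ge\mu$. On the other hand, (3.1) implies
$$\partial(Z\cap gZ)+\partial\langle Z\cup gZ\rangle\le2\mu .$$
So $Z\cap gZ$ is a smaller critical set, which is impossible.

If $Z$ had a full fiber, it would therefore be invariant under $\{0\}\times\mathbb T$, forcing $\partial Z\ge2\mu$. Hence $Z$ is a graph. It has $d<p$ points and so has trivial stabilizer. We conclude that
$$|Z\cap gZ|\le1\quad\text{for every } g \text{ other than the identity}. \tag{B.3}$$

Next we show that $Z$ is twisted. Otherwise it lies in a coset of a horizontal subgroup $H$. Split $X$ into its nonempty part $X_1$ in one coset of $H$ and the nonempty remainder $X_2$. The sets $X_1Z$ and $X_2Z$ are disjoint, so
$$\operatorname{rk}T\ge|\pi X_1+\pi Z|+|\pi X_2+\pi Z| .$$
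The $i$th term is at least $|X_i|+1$. One of the terms is less than $p$, and that one is at least $|X_i|+d-1$. Thus $\operatorname{rk}T\ge|X|+d$, a contradiction.

Now suppose that $d\ge3$. By (B.3), any two translates $gZ$ with $g\in X$ have a union of rank at least $2d-1$. Hence $d\le|X|$.

- If $d<|X|$, then $X$ is critical for $Z$. By induction $Z$ is a progression, which contradicts (B.3).
- If $d=|X|$, then the union of any two of these translates has saturation $T$. Each residue in $\pi T$ is thus covered by at least $d-1$ translates. So $(d-1)|\pi T|\le d^2$, and $|\pi T|\le d+1$. Cauchy–Davenport forces $p\le d+1$. With (B.2), this gives $d=3$ and $p=4$, which is not prime.

Therefore $Z=\{y,gy\}$ with $\pi g\ne0$, and (3.1) gives $|X\cap gX|=|X|-1$. The set $X$ contains no coset of the group generated by $g$, since such a coset would meet every fiber and hence equal $X$. So $X$ is a single progression with ratio $g$. ∎

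*Proof of Theorem B.2.* Let $S\subset\mathbb Z/p\setminus\{0\}$ be the set of characters, and let
$$\Lambda=\Big\{c\in\mathbb Z^S:\sum_{x\in S}c_xx=0\Big\}.$$
By [BGHR23, Section 2], $\beta_{\rm field}$ is the least $k$ such that $\Lambda$ is generated by its nonnegative vectors of coordinate sum at most $k$. It suffices to show that $k\lceil m/2\rceil<p$ whenever $k<\beta_{\rm field}$. This is clear for $k\le1$, so let $k\ge2$.

Choose a character $u\in\mathbb T^S$ of $\mathbb Z^S$ that is trivial on those vectors but not on $\Lambda$. The graph $X=\{(0,1)\}\cup\{(x,u_x):x\in S\}$ is twisted, and $X^k$ has fiber $\{1\}$ over $0$.

Suppose that $X=\{g^i:-a\le i\le b\}$ is a progression, with $a+b=m$. Since $X$ is twisted, $g^p$ is not the identity, and so $g^{\pm p}\notin X^k$. Hence $k\lceil m/2\rceil\le k\max(a,b)<p$.

Otherwise $X$ has no critical set, by Lemma B.3. The fibers of $X^{k-1}$ over $-\pi X$ have at most one point each, so $\operatorname{rk}X^{k-1}\le2p-(m+1)$. None of the sets $\langle X^r\rangle$ with $1\le r\le k-2$ is critical, so $\operatorname{rk}X^{k-1}\ge(k-1)(m+1)$. Therefore
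$$k\lceil m/2\rceil\le k(m+1)/2\le p .$$
Equality throughout would force $k=p$ and $m=1$, in which case $X$ is a progression. ∎
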